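# Dependence is worth a factor of two: computational limits of clustering in dependent community Hawkes models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent community Hawkes (DCH) models describe timestamped interactions in which an event excites other node pairs within its own block pair and the reciprocal one. The existing guarantee for this class concerns spectral clustering of the event counts, and it treats the dependence as noise. The dependence can, however, determine the communities even when the expected counts carry no signal. We find how much can be gained from this when there are two communities.

Normalize the signal-to-noise ratio $s$ of the counts so that, with independent dyads, the recovery threshold is $s=1$ and the error exponent is $s/2$. If the dependence determines the communities, exhaustive search recovers them exactly at $s=0$. We give a polynomial-time spectral method with threshold $1/2$ and exponent $s$. We prove that both constants are optimal among polynomial-time methods under the learning with errors assumption. The algorithm rests on a zero-sum theorem, which confines the labels to a computable subspace of half the dimension. The lower bound hides a lattice problem in the stochastic equivalence condition of the model.

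## 1 Introduction

Email logs, payment records and archives of international disputes all list who acted on whom and when. A common model for such data assigns each node to a community and generates the events of each node pair from a Hawkes process (Junuthula et al., 2019; Arastuie et al., 2020; Soliman et al., 2022). Zhao, Soliman, Xu and Paul (2025) unified several of these models in the *dependent community Hawkes (DCH)* class. An event may excite any node pair in the same or the reciprocal block pair, provided that the total excitation sent and received is the same for all pairs in a block pair.

Zhao et al. analyze spectral clustering of the matrix of event counts. In the two-community setting studied below, their main theorem bounds the misclustering rate by $O(\log n\log T/s)$. Here $n$ is the number of nodes, $T$ is the duration, and $s$ is a signal-to-noise ratio proportional to $T$. Dependence enters the bound only by inflating the noise.

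Dependence also carries information. Suppose that messages from Ann to Bo regularly trigger messages from Cy to Di. In a DCH model, Cy and Di then belong to the same two teams as Ann and Bo. Reciprocal excitation leaves open who is on which team, but enough relations of this kind can determine every label. One might therefore hope to remove the requirement on $s$ altogether. We show that this is possible with unlimited computation, and that in the worst case an efficient method can only halve it.

### 1.1 Our Contributions

Call the excitation matrix *determining* if the true partition is the only nontrivial one for which it satisfies the DCH conditions. The table summarizes the minimax results. The limit $n\to\infty$ is taken first, and the precise conditions are in Sections 2 and 4.

| Model and method | Threshold for beating a random guess | Error for large $s$ |
|---|---|---|
| Independent dyads, any method | $s=1$ | $e^{-s/2+O(\sqrt s)}$ |
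| Determining dependence, polynomial time | $s=1/2$ | $e^{-s+O(\sqrt s)}$ |
| Determining dependence, unlimited time | none | $0$ |

*First, we give an efficient method that gains a factor of two for every determining matrix.* The DCH conditions turn out to be linear equations in the labels. If they determine the partition, their real solution space has dimension at most $n/2+1$ (Theorem 4). Spectral clustering within this space, followed by a local refinement, attains the second row of the table (Theorem 6).

*Second, we prove that the factor of two cannot be improved* under the learning with errors (LWE) assumption (Theorem 8). This holds for all polynomial-time methods, including those that use every timestamp and are given the excitation matrix. Under the exponential time hypothesis, a version with weaker constants holds for excitation matrices of bounded degree and against subexponential time (Theorem 10). Some complexity assumption is necessary, since the exhaustive search could be done efficiently if P = NP.

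### 1.2 Background Literature and Related Work

**Stochastic Block Model:** With independent edges, the two-community threshold is attained in polynomial time (Massoulié, 2014; Mossel et al., 2015; Deshpande et al., 2017). So is the optimal exponent (Zhang and Zhou, 2016; Gao et al., 2017). The first row of the table is the Hawkes counterpart of these results and serves only as a benchmark. Our second moment calculation follows Mossel et al. (2015) and Banks et al. (2016).

**Hawkes Process:** Sparse excitation matrices can be estimated from short observation windows (Hansen et al., 2015; Mossel and Sridhar, 2026; Linkerhägner et al., 2026). We include a short proof of the version we need, without optimizing its exponents.

**Related Work:** Projecting a spectral method onto linear constraints is an established idea (Yu and Shi, 2004; Gupta and Dukkipati, 2022). The new point here is that uniqueness of the labels bounds the dimension of the projection. The proof uses the polynomial method behind Olson's (1969) zero-sum theorem and the restricted-variable Warning theorem (Alon and Füredi, 1993; Clark et al., 2017).

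Reductions for community detection usually start from planted clique and its variants (Hajek et al., 2015; Brennan and Bresler, 2020). Tradeoffs between samples and time have been derived from cryptography by Decatur et al. (2000) and from NP-hardness by Blanc et al. (2025). Theorem 10 shares with the latter the idea of guessing a small amount of information. Theorem 8 uses lossy functions (Peikert and Waters, 2008) in the LWE form of Goldwasser et al. (2010) and Alwen et al. (2013). We know of no earlier computational lower bound for the DCH class, or of an earlier analysis of its structural conditions as equations in the labels.

## 2 Dependent Community Hawkes Models with Two Communities

Let $n$ be even. The labels are $z\in\{\pm1\}^n$, with at least $n/3$ nodes in each community. Each ordered pair $e=(i,j)$, including $i=j$, carries a counting process $N_e$ that starts empty at time $0$. The kernels have a common decay rate, which we set to $1$ by the choice of time unit. The intensities are

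$$
\lambda_e(t)=\mu_e+\sum_f\Gamma_{ef}X_f(t-),\qquad X_f(t)=\int_{[0,t]}e^{-(t-u)}\,dN_f(u),\qquad \mu_{ij}=\mu(1+\delta z_iz_j),
$$

with $\delta\ge0$. We observe all events in $[0,T]$. The misclustering rate of an estimate $\hat z\in\{\pm1\}^n$ is $r=\frac12(1-|\langle\hat z,z\rangle|/n)$.

### 2.1 Admissible Labels

Fix rational constants $\gamma_c,\gamma_r>0$ with $\sigma=\gamma_c+\gamma_r<1$. The matrix $\Gamma$ is nonnegative, and all its row and column sums equal $\sigma$. This is the case of interest: if pairs within and between communities received different totals, the row sums would display the labels.

A labeling $z$ is *admissible* for $\Gamma$ if the DCH conditions hold:

- **(A1)** $\Gamma_{ij,kl}>0$ only if $\{z_i,z_j\}=\{z_k,z_l\}$.
- **(A2)** Every pair joining the two communities sends and receives total excitation $\gamma_c$ within its own block pair. It sends and receives total excitation $\gamma_r$ to and from the reciprocal block pair.

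The true labeling is admissible. So are $-z$ and the constant labelings $\pm\mathbf 1$. We call $\Gamma$ *determining* if there are no others.

For $x\in\mathbb R^n$, define vectors indexed by pairs by $(Sx)_{ij}=x_i+x_j$ and $(Dx)_{ij}=x_i-x_j$. With $\kappa=\gamma_c-\gamma_r$, let

$$
\mathcal V=\{x\in\mathbb R^n:\ \Gamma Sx=\sigma Sx,\quad \Gamma Dx=\Gamma^{\top}Dx=\kappa Dx\}.
$$

A *component* is a connected component of the undirected graph on ordered pairs that joins $e$ and $f$ when $\Gamma_{ef}>0$.

**Lemma 1.** *The equation $\Gamma Sx=\sigma Sx$ holds if and only if $Sx$ is constant on every component. The admissible labelings are exactly the elements of $\mathcal V\cap\{\pm1\}^n$.*

### 2.2 Examples

**Self and Reciprocal Excitation (SR) Model:** In this model of Zhao et al., the pair $(i,j)$ excites itself with weight $\gamma_c$ and excites $(j,i)$ with weight $\gamma_r$. We write $\Gamma^0$ for its excitation matrix. Dyads are independent, every labeling is admissible, and $\mathcal V=\mathbb R^n$.

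**Multivariate Community Hawkes (MULCH) Model:** With turn continuation, $(i,j)$ excites $(i,k)$ whenever $z_j=z_k$. Then $\mathcal V$ is spanned by $\mathbf 1$ and $z$, and the labels can be read off from $\Gamma$.

**No Reciprocity:** If $\gamma_r$ were zero, admissibility would say that $z_i=z_k$ and $z_j=z_l$ whenever $\Gamma_{ij,kl}>0$. A determining matrix would then yield the labels by merging nodes. The computational difficulty below therefore comes from reciprocal excitation.

### 2.3 The Asymptotic Regime

We assume that $\Gamma$ has finite resolution: the entries of $L(\Gamma-\Gamma^0)$ are integers, for some integer $L\ge1$. Let $\mathcal D_n$ be the set of pairs $(z,\Gamma)$ as above with $\Gamma$ determining. The parameters $\mu,\delta,L,T$ are known and may depend on $n$. Throughout,

$$
\mu\ge1,\qquad (\mu L\log n)^{20}\le T\le n^{O(1)},\qquad s:=2(1-\sigma)\,nT\mu\delta^2\ \text{ is fixed.}
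\tag{1}
$$

Constants $c,C$ may depend on $\gamma_c,\gamma_r,s$ and on the polynomial bound for $T$. Asymptotic statements are uniform over the models considered. In statements about running time we ignore the rounding of real numbers to polynomially many bits.

## 3 Spectral Clustering with the Dependence Constraints

The first step is to estimate the excitation matrix. For each pair $e$, minimize the convex quadratic function

$$
\int_0^T(\nu+g^\top X(t))^2\,dt-2\int_0^T(\nu+g^\top X(t-))\,dN_e(t)
\tag{2}
$$

over $0\le\nu\le2\mu$ and $g\ge0$ with $\sum_fg_f=\sigma$. Round $g$ to the nearest point of $\Gamma^0_{e\cdot}+L^{-1}\mathbb Z^{n^2}$.

**Proposition 2.** *For any bounded $s\ge0$, this polynomial-time procedure returns $\Gamma$ exactly with probability tending to one. Consequently, on $\mathcal D_n$, enumerating $\mathcal V\cap\{\pm1\}^n$ recovers $\pm z$ with probability tending to one, even when $s=0$.*

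Once $\Gamma$ is known, the excitation can be subtracted from the counts. Let $\bar\lambda=\mu/(1-\sigma)$, and define $n\times n$ matrices $\widetilde N(t)$ and $Y(t)$ by

$$
\widetilde N_e(t)=N_e(t)-\sum_f\Gamma_{ef}\big(N_f(t)-X_f(t)\big)-\mu t,\qquad Y(t)=\widetilde N(t)+\widetilde N(t)^\top .
$$

We write $G_m$ for an $m\times m$ Gaussian orthogonal ensemble matrix with off-diagonal variance $1/m$.

**Proposition 3.** *For fixed $\eta\in(0,1]$ there is a coupling under which, in spectral norm,*

$$
\frac{Y(\eta T)}{\sqrt{2n\bar\lambda\eta T}}=\sqrt{\eta s}\,\frac{zz^\top}{n}+G_n+o_P(1).
$$

Restricting this matrix to $\mathcal V$ preserves the signal and reduces the noise. The next theorem says by how much.

**Theorem 4.** *If $\Gamma$ has $Z$ admissible labelings, then $\dim\mathcal V\le(n+\log_2Z)/2$. In particular, $\dim\mathcal V\le n/2+1$ when $\Gamma$ is determining.*

The refinement step uses a local version of the same phenomenon.

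**Lemma 5.** *Let $(z,\Gamma)\in\mathcal D_n$ with $n\ge6$. For each node $i$, one can compute from $\Gamma$ in polynomial time a linear form $f_i$ that vanishes on $\mathcal V$, has a nonzero coefficient on $x_i$, and involves at most four nodes.*

> **Algorithm 1: Projected Spectral Clustering**
>
> **Input:** Events in $[0,T]$ and a fraction $\eta\in(0,1]$. **Output:** A membership vector.
>
> 1. Estimate $\Gamma$ by (2) and compute $\mathcal V$. Set $m=\max\{\dim\mathcal V,\,n/2+1\}$.
> 2. Choose an $n\times m$ matrix $U$ with orthonormal columns whose span contains $\mathcal V$.
> 3. Compute a unit eigenvector $\hat v$ for the largest eigenvalue of $U^\top Y(\eta T)U$.
> 4. Set $\omega=1-m/(n\eta s)$. Draw $\tilde z_i\in\{\pm1\}$ independently, with mean $2\sqrt{\omega n}\,(U\hat v)_i$ clipped to $[-1,1]$. If $\eta=1$, return $\tilde z$.
> 5. Set $y=(Y(T)-Y(\eta T))\tilde z$. For each $i$, maximize $\sum_jx_jy_j$ over sign vectors $x$ on the nodes involved in $f_i$, subject to $f_i(x)=0$. Let $\hat z_i$ be the $i$th coordinate of a maximizer. Return $\hat z$.

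**Theorem 6.** *Algorithm 1 runs in polynomial time and satisfies the following bounds on $\mathcal D_n$.*

*(a) If $s>1/2$ and $\eta=1$, then $\mathbb E r\le\dfrac1{4s}+o(1)$.*

*(b) If $s>1$ and $\eta=s^{-1/2}$, then $\mathbb Er\le7e^{-(\sqrt s-1)^2}+o(1)$.*

The bound in (a) is below $1/2$ throughout its range. Theorems 4 and 6 are proved in Appendix A, and the other statements in Appendix B.

## 4 Lower Bounds for Efficient Methods

### 4.1 Excitation Matrices from Linear Systems

Let $p=n/2$ and name the nodes $l^+$ and $l^-$, for $1\le l\le p$. For $x\in\{\pm1\}^p$, let $z(x)$ give node $l^a$ the label $ax_l$. Write $e_l^a$ for the ordered pair $(l^a,l^{-a})$.

Given an integer matrix $W$ with $p$ columns, put $H=W^\top W$. Let $\Delta_{lk}=|H_{lk}|$ for $k\ne l$, and $\Delta_{ll}=-\sum_{k\ne l}|H_{lk}|$. Define $\Gamma(W)$ by

$$
\Gamma(W)_{e_l^a,\,e_k^b}=\Gamma^0_{e_l^a,\,e_k^b}+\frac{\Delta_{lk}+ab\,H_{lk}}{L}\qquad(a,b\in\{\pm1\}),
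\tag{3}
$$

with all other entries equal to those of $\Gamma^0$. Below, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

**Lemma 7.** *Suppose that $\|H\|_\infty\le L\min\{\gamma_c,\gamma_r\}$ and that $Wx=0$ for some $x\in\{\pm1\}^p$. Then $\Gamma(W)$ is an excitation matrix of resolution $L$ for which $z(x)$ is admissible. If $\pm x$ are the only such sign vectors, then $(z(x),\Gamma(W))\in\mathcal D_n$.*

The pairs $e_l^a$ have baseline $\mu(1-\delta)$ whatever $x$ is. Their events therefore reveal nothing beyond $\Gamma(W)$. The remaining pairs behave like an SR model in which the nodes are tied together two by two.

### 4.2 Optimality of the Factor Two

We use the standard decisional LWE assumption with polynomial modulus.

**Assumption (LWE).** Fix any integer $d\ge2$, and let $q$ be the least prime above $\ell^d$. Draw $B\in\mathbb Z_q^{\ell^2\times\ell}$ and $u\in\mathbb Z_q^\ell$ uniformly. Let $\xi$ have independent $N(0,\ell)$ entries rounded to integers. Every polynomial-size circuit family distinguishes $(B,Bu+\xi\bmod q)$ from uniform with advantage $\ell^{-\omega(1)}$.

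Regev (2009) derives this assumption from the worst-case quantum hardness of approximating lattice problems within polynomial factors. Let $h$ denote the binary entropy in bits.

**Theorem 8.** *Assume LWE. Suppose that $\mu\to\infty$ and that $L\ge n^{a}$ for some constant $a>0$. Take any randomized polynomial-time estimator that receives all events and the matrix $\Gamma$, and let $r_*=\liminf_n\sup_{\mathcal D_n}\mathbb Er$.*

*(a) If $s<1/2$, then $r_*=1/2$.*

*(b) For every $s$, $h(r_*)\ge e^{-s-\sqrt{2s}}$.*

*Without the condition $\mu\to\infty$, both statements hold with $s/(1-\sigma)$ in place of $s$.*

The condition $\mu\to\infty$ says that many events fall within the memory of the kernel, however slowly their number grows. Under it, Theorems 6 and 8 identify the efficient threshold as $1/2$. They also identify the best efficient error as $e^{-s+O(\sqrt s)}$ for large $s$. The same proofs give the benchmark.

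**Corollary 9.** *For the SR model, the bounds of Theorems 6 and 8 hold with $s/2$ in place of $s$. The lower bounds hold for all estimators and need neither LWE nor the condition on $L$.*

For example, take $\mu$ and $L$ of order $n^{0.01}$ and $\delta=1/n$. With independent dyads, the communities become recoverable at a time $T_0\asymp n^{0.99}$. With a determining matrix, exhaustive search finds them exactly by time $n^{0.41}$. Polynomial-time methods begin to beat a random guess at time $T_0/2$.

### 4.3 Bounded Resolution

The gap does not depend on finely graded weights. The randomized exponential time hypothesis (ETH) states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.

**Theorem 10.** *Assume randomized ETH, and let the parameters be computable in time polynomial in $n$. There are constants $L_0,c>0$, depending only on $\gamma_c,\gamma_r$ and the hypothesis, with the following property. If $L\ge L_0$ and $s\le c$, then no randomized estimator with running time $2^{cn}$ has $\sup_{\mathcal D_n}\mathbb Er\le c$ for all large $n$. This holds even if the estimator is given $\Gamma$.*

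When $L$ and $\mu$ are constant, each pair excites a bounded number of others. Proposition 2 then recovers the labels from a polylogarithmic observation time.

## 5 Conclusion

For two communities, the signal requirement of Zhao et al. (2025) cannot be removed by exploiting dependence efficiently, even when the dependence determines every label. Under LWE, the gain that can be guaranteed over independent dyads is exactly a doubling of the observation time, in both the threshold and the error exponent.

This is a worst-case statement over the DCH class. Structured members such as MULCH are much easier. We have not determined the corresponding constant for three or more communities. For bounded $\mu$, our two bounds on the threshold differ by the factor $1-\sigma$.

## Appendix A. Proof of Main Results

### A.1 Proof of Theorem 4

By Lemma 1, $\mathcal V$ is the common kernel of two families of linear forms.

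- A *collision form* is $x_i+x_j-x_k-x_l$, where $(i,j)$ and $(k,l)$ lie in one component.
- A *difference form* is an entry of $(\Gamma-\kappa I)Dx$ or $(\Gamma^\top-\kappa I)Dx$. It depends only on the restriction of $Dx$ to one component.

Let the collision forms have rank $\rho_0$. Choose $\rho_1$ difference forms that, together with the collision forms, span all the constraints, with $\rho_0+\rho_1=n-\dim\mathcal V$. They belong to at most $\rho_1$ components. Let $F$ be the set of nodes that occur in these components.

The forms $x_i+x_j$ from these components have rank at least $|F|/2$, because the supports of a basis must cover $F$. They are spanned by the collision forms of these components together with one further form per component. These collision forms therefore have rank at least $|F|/2-\rho_1$, and they vanish on the subspace $\{x_F=0\}$. Hence the restrictions of all collision forms to that subspace have rank

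$$
\rho\le\rho_0+\rho_1-|F|/2 .
$$

Choose collision forms $g_1,\dots,g_\rho$ whose restrictions are a basis. Every $x$ with $x_F=0$ and $g_1(x)=\dots=g_\rho(x)=0$ lies in $\mathcal V$.

On $\{0,1\}^n$, a collision form takes values in $\{-2,\dots,2\}$. It therefore vanishes if and only if it vanishes modulo $3$. So the polynomial $\prod_t(1-g_t(x)^2)$ over $\mathbb F_3$, in the $n-|F|$ free variables, is nonzero at a point of the Boolean cube exactly when all the $g_t$ vanish there. It has degree at most $2\rho$ and is nonzero at the origin.

Reduce this polynomial to multilinear form and select a monomial of largest degree. For every Boolean assignment of the variables outside that monomial, the remaining multilinear polynomial is nonzero, so it is nonzero at some Boolean point. The number of Boolean solutions is thus at least

$$
2^{\,n-|F|-2\rho}\ge2^{\,n-2(\rho_0+\rho_1)}=2^{\,2\dim\mathcal V-n}.
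$$

Since $\mathbf 1\in\mathcal V$, each solution $x$ gives a distinct admissible labeling $\mathbf 1-2x$. ∎

### A.2 Proof of Theorem 6

By Proposition 2 we may analyze the algorithm with the true $\Gamma$. By Theorem 4, $m=n/2+1$.

**The spectral step.** The vector $v=U^\top z/\sqrt n$ has unit length, and $U^\top G_nU$ has the law of $\sqrt{m/n}\,G_m$. By Proposition 3, a positive multiple of $U^\top Y(\eta T)U$ equals

$$
\vartheta vv^\top+G_m+o_P(1),\qquad \vartheta^2=\eta sn/m\to2\eta s>1 .
$$

For $\vartheta>1$, the two largest eigenvalues of $\vartheta vv^\top+G_m$ converge to $\vartheta+1/\vartheta$ and $2$. The squared inner product of its leading eigenvector with $v$ converges to $1-\vartheta^{-2}$ (Benaych-Georges and Nadakuditi, 2011). By the Davis–Kahan theorem, $\langle\hat v,v\rangle^2=\omega+o_P(1)$.

Replace $z$ by $-z$ if necessary so that $\langle\hat v,v\rangle\ge0$. Clipping moves a number $t$ by at most $t^2/4$. The conditional mean of $\langle\tilde z,z\rangle/n$ is therefore at least $2\sqrt\omega\,\langle\hat v,v\rangle-\omega$, and its conditional variance is at most $1/n$. Thus

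$$
\langle\tilde z,z\rangle/n\ge\omega-o_P(1).
\tag{4}
$$

For $\eta=1$ we have $(1-\omega)/2\to1/(4s)$, which proves (a).

**The refinement.** Let $\eta=s^{-1/2}$, so that $\omega\to1-\eta/2$. Suppose that $\hat z_i\ne z_i$. Let $F$ be the set of nodes at which the maximizer in step 5 disagrees with $z$. It contains $i$, and $\sum_{j\in F}z_jy_j\le0$. Both sign vectors satisfy $f_i=0$, so $F\ne\{i\}$. There are at most seven possible sets $F$, each of size at least two.

Fix such an $F$. Condition on $\tilde z$ and on the events up to time $\eta T$. Let $M_e$ be the compensated counting process. By (8) below,

$$
\sum_{j\in F}z_jy_j=2|F|\mu\delta(1-\eta)T\,\langle z,\tilde z\rangle+\sum_e\phi_e\big(M_e(T)-M_e(\eta T)\big),
$$

where $\phi_{jk}=1_F(j)z_j\tilde z_k+1_F(k)z_k\tilde z_j$. We have $|\phi_e|\le2$ and $\sum_e\phi_e^2\le2|F|n+64$.

On the event of Lemma 11, the martingale term has predictable variation at most $(2+o(1))|F|n\bar\lambda(1-\eta)T$. By (4), with probability tending to one the first term is at least $(2\omega-o(1))|F|\mu\delta(1-\eta)Tn$. This quantity is of order $\sqrt{n\mu T}$, which is negligible compared with the variation bound. Freedman's inequality (7) now gives

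$$
\mathbb P\Big(\sum_{j\in F}z_jy_j\le0\Big)\le\exp\Big(-\tfrac12|F|(1-\eta)\omega^2s\Big)+o(1).
\tag{5}
$$

Since $|F|\ge2$ and $(1-\eta/2)^2\ge1-\eta$, the right side is at most $e^{-(\sqrt s-1)^2}+o(1)$. Summing over $F$ and averaging over $i$ proves (b). ∎

### A.3 Proof of Theorem 8

Fix $\epsilon\in(0,1)$ and an integer $d\ge16/\epsilon$. We may assume $a\le1$. Set

$$
\ell=\lfloor n^{a/(2d+7)}\rfloor,\qquad b=\ell^2,\qquad k=\lceil2b/\log q\rceil,
$$

where $q$ is the least prime above $\ell^d$. Then $q\le2\ell^d$, $k\le b=o(p)$, and $n$ is polynomial in $\ell$.

**The instance.** Cover $\{1,\dots,p\}$ by $\lceil p/b\rceil$ consecutive intervals $I_1,I_2,\dots$ of length $b$. Only the last may overlap its predecessor. Let $i_1=1$, and for $j\ge2$ let $i_j$ be the first element of $I_{j-1}$.

Given $A\in\{0,\dots,q-1\}^{k\times b}$, draw $x$ uniformly from $\{\pm1\}^p$ and set $y_j=x_{i_j}Ax_{I_j}\in\mathbb Z^k$. Let $W$ be the matrix of the integer system

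$$
Ax'_{I_j}-x'_{i_j}y_j=0\qquad\text{for all }j,
$$

in the unknown $x'$. Then $Wx=0$. The absolute row sums of $W$ are at most $2bq$, and its absolute column sums are at most $4kbq$. Hence $\|H\|_\infty\le32\ell^{2d+6}=o(L)$, and Lemma 7 applies.

Generate a network from $(z(x),\Gamma(W))$, run the estimator, and let $\bar r(A)$ be its expected error. The whole experiment takes polynomial time, since the expected number of events is $O(n^2\mu T)$.

**Uniform $A$.** For each nonzero $u\in\{0,\pm1\}^b$, the probability that $Au\equiv0\pmod q$ is $q^{-k}$. So $A$ is injective on $\{\pm1\}^b$ except with probability $3^bq^{-k}\le(3/e^2)^b\to0$.

When $A$ is injective, every sign solution satisfies $x'_{I_j}=x'_{i_j}x_{i_j}\,x_{I_j}$ for all $j$. Induction on $j$ gives $x'=\pm x$, so the model lies in $\mathcal D_n$. Therefore

$$
\mathbb E\,\bar r(A)\le\sup_{\mathcal D_n}\mathbb Er+o(1).
\tag{6}
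$$

**Lossy $A$.** Now let $A=B_1B_2+E\bmod q$. Here $B_1\in\mathbb Z_q^{k\times\ell}$ and $B_2\in\mathbb Z_q^{\ell\times b}$ are uniform, and $E$ has independent LWE noise entries. Replacing one column at a time shows that this $A$ is computationally indistinguishable from uniform. A circuit can run the experiment and accept with probability $r$. So (6) holds for this distribution as well.

With probability tending to one, all entries of $E$ have absolute value at most $\ell$. Fix such an $A$. For $u\in\{\pm1\}^b$, the integer vector $Au$ is determined by

$$
B_2u\bmod q,\qquad Eu,\qquad \lfloor Au/q\rfloor .
$$

It therefore takes at most $q^\ell(3b\ell)^k(2b)^k=\exp\{(10/d+o(1))b\}$ values. Each $y_j$ is such a vector. As $x$ varies, $\Gamma(W)$ thus takes at most $e^{11p/d}\le2^{\epsilon p}$ values, for large $n$.

**The information in the events.** For $l<l'$, let $\mathcal Y_{ll'}$ consist of the events on the four dyads between $\{l^+,l^-\}$ and $\{l'^+,l'^-\}$. Given $x$, these are independent, and $\mathcal Y_{ll'}$ has a law $P_{x_lx_{l'}}$ that does not involve $W$. By Lemma 12, the symmetrized Kullback–Leibler divergence satisfies

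$$
J(P_+,P_-)\le\frac{16s+o(1)}n=\frac{8s+o(1)}p .
$$

So Lemma 13 applies with $\theta=2s$.

All other events lie on self-pairs or on the pairs $e_l^a$. They are independent of $\mathcal Y$ given $x$, and their law depends only on $\Gamma(W)$. We may therefore regard $\hat z$ as a function of $\mathcal Y$, $\Gamma(W)$ and independent randomness.

**Part (a).** Put $w_l=(\hat z_{l^+}-\hat z_{l^-})/2$, so that $r=\frac12(1-|\langle w,x\rangle|/p)$. Fix $\zeta>0$, and let $c=c(2s,\zeta)$ be the constant of Lemma 13(a). Each fixed value of the excitation matrix turns $w$ into an estimator based on $\mathcal Y$ alone. A union bound over these values gives

$$
\mathbb P(|\langle w,x\rangle|\ge\zeta p)\le2^{(\epsilon-c)p}.
$$

Choose $\epsilon<c$. Then $\bar r(A)\ge(1-\zeta)/2-o(1)$. Apply (6) and let $\zeta\to0$.

**Part (b).** Write $\operatorname{Ent}$ for Shannon entropy in bits. By Lemma 13(b),

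$$
\operatorname{Ent}(x\mid\hat z)\ge\operatorname{Ent}(x\mid\mathcal Y)-\epsilon p\ge p\big(e^{-s-\sqrt{2s}}-\epsilon-o(1)\big).
$$

Let $\varsigma$ be the sign that best aligns $\hat z$ with $z$, and let $\pi_i=\mathbb P(\varsigma\hat z_i\ne z_i)$. Fano's inequality for each coordinate and the concavity of $h$ give

$$
\operatorname{Ent}(x\mid\hat z)\le1+\sum_l\tfrac12\big(h(\pi_{l^+})+h(\pi_{l^-})\big)\le1+p\,h(\bar r(A)).
$$

Combine these bounds with (6) and let $\epsilon\to0$. The last assertion of the theorem follows in the same way from the last assertion of Lemma 12. ∎

### A.4 Proof of Corollary 9

For the SR model, $m=n$. In step 5, take $\hat z_i$ to be the sign of $y_i$. Then (4) holds with $\omega=1-1/(\eta s)$, and (5) holds with $|F|=1$. These are the previous bounds with $s/2$ in place of $s$.

For the lower bounds, draw $z$ uniformly from $\{\pm1\}^n$. The condition on community sizes holds with probability tending to one. By Lemma 12, Lemma 13 applies to the dyads with $p=n$ and $\theta=s$. Conclude as in parts (a) and (b) above, with $\epsilon=0$. ∎

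### A.5 Proof of Theorem 10

We use the isolation lemma of Calabro et al. (2008) and the sparsification lemma of Impagliazzo et al. (2001). Under randomized ETH, they provide constants $c_1,C_1>0$ with the following property. No randomized algorithm with running time $O(2^{c_1N})$ finds, with probability at least $1/2$, the solution of every uniquely satisfiable 3-CNF formula with $N$ variables and at most $C_1N$ clauses.

Take such a formula and represent truth values by signs, using a reference sign $x_0$ for "true". For a clause with literals $t_1,t_2,t_3$, introduce two new signs $u,v$ and the equation

$$
t_1+t_2+t_3=2x_0+u+2v .
$$

When $x_0=1$, this has one solution $(u,v)$ if the clause is satisfied and none otherwise. Replace each occurrence of an original variable or of $x_0$ by a new copy, and link the copies in a chain of equalities.

The resulting system $Wx=0$ has $p$ unknowns, with $N\le p\le(6C_1+2)N$, and exactly two sign solutions $\pm x$. Its absolute row and column sums are at most $8$ and $4$, so $\|H\|_\infty\le32$. By Lemma 7, $(z(x),\Gamma(W))\in\mathcal D_n$ for $n=2p$, provided that $L\ge L_0:=32/\min\{\gamma_c,\gamma_r\}$.

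Let $P$ be the law of this network. Let $P_0$ be its law when $\delta=0$, which can be simulated without knowing $x$. By (9) below,

$$
\mathrm{KL}(P\|P_0)\le n^2T\mu\delta^2\le\frac{cn}{2(1-\sigma)} .
$$

Suppose that an estimator has $\mathbb Er\le c$ under $P$. Then $P(r\le2c)\ge1/2$. The data processing inequality gives $P_0(r\le2c)\ge\frac14e^{-cn/(1-\sigma)}$.

Run the estimator on $\lceil4e^{cn/(1-\sigma)}\rceil$ independent samples from $P_0$. Each time, search the Hamming ball of radius $2cn$ about its output for a solution of the system. This succeeds with probability at least $1-1/e$. The running time is at most $2^{n(c+2c/(1-\sigma)+h(2c))}n^{O(1)}$. For small $c$ this is $O(2^{c_1N})$, a contradiction. ∎

## Appendix B. Proofs of Other Results

### B.1 Proofs of Lemmas 1, 5 and 7

*Proof of Lemma 1.* Since all row and column sums equal $\sigma$,

$$
\sum_{e,f}\Gamma_{ef}(y_e-y_f)^2=2y^\top(\sigma I-\Gamma)y .
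$$

So $\Gamma y=\sigma y$ forces $y$ to be constant on components, and the converse is immediate. For a labeling $z$, constancy of $Sz$ on components is condition (A1).

Given (A1), $Dz$ vanishes on every component that lies inside a community. At a pair $e$ joining the communities, $(\Gamma Dz)_e/(Dz)_e$ is the excitation received from its own block pair minus that received from the reciprocal one. These two amounts sum to $\sigma$. Their difference is thus $\kappa$ exactly when they equal $\gamma_c$ and $\gamma_r$. The same argument applies to $\Gamma^\top$. ∎

*Proof of Lemma 5.* If some collision form has a nonzero coefficient on $x_i$, use it. Otherwise the $i$th unit vector $\mathbf 1_i$ satisfies every collision constraint. Flipping $z_i$ gives a labeling that is not admissible, so $\mathbf 1_i\notin\mathcal V$. Hence $g(\mathbf 1_i)\ne0$ for a difference form $g$ that belongs to some component $\mathcal C$.

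It follows that $i$ occurs exactly once in some pair of $\mathcal C$. Since $S\mathbf 1_i$ is constant on $\mathcal C$, it occurs exactly once in every pair of $\mathcal C$. Let $j$ be the other node of one such pair. For $x\in\mathcal V$, the other node of every pair in $\mathcal C$ has the value $x_j$. So $Dx=(x_i-x_j)D\mathbf 1_i$ on $\mathcal C$, and

$$
0=g(x)=(x_i-x_j)\,g(\mathbf 1_i).
$$

Take $f_i=x_i-x_j$. ∎

*Proof of Lemma 7.* The matrix $\Gamma=\Gamma(W)$ is symmetric. The perturbation in (3) is nonnegative for $k\ne l$, and is at most $\|H\|_\infty/L$ in absolute value for $k=l$. Its rows sum to zero. So $\Gamma$ is nonnegative, with row and column sums $\sigma$.

Every $y\in\mathbb R^n$ satisfies $\Gamma^0Sy=\sigma Sy$ and $\Gamma^0Dy=\kappa Dy$. By (3), $y\in\mathcal V$ if and only if

$$
\sum_k\Delta_{lk}(y_{k^+}+y_{k^-})=0\quad\text{and}\quad\sum_kH_{lk}(y_{k^+}-y_{k^-})=0\qquad\text{for all }l .
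$$

Since $\ker H=\ker W$, the labeling $z(x)$ is admissible.

Suppose that $\pm x$ are the only sign vectors in $\ker W$. The graph of nonzero entries of $H$ is then connected, since otherwise flipping $x$ on one part would give a further solution. The matrix $-\Delta$ is a weighted Laplacian of this graph. So $y_{k^+}+y_{k^-}$ does not depend on $k$ for an admissible labeling $y$. If its value is $\pm2$, then $y=\pm\mathbf 1$. If it is $0$, then $y=z(x')$ with $Wx'=0$. ∎

### B.2 Concentration of the Hawkes Process

Let the process continue beyond time $T$. Put $\Lambda_e(t)=\int_0^t\lambda_e$, $M_e=N_e-\Lambda_e$ and $R=\mu\log^2n$. The compensators are continuous, and no two processes jump together.

For predictable $\phi_e$ with $|\phi_e|\le b$, Freedman's inequality states that

$$
\mathbb P\Big(\sup_{t\le t_1}\sum_e\int_0^t\phi_e\,dM_e\ge x,\ \ \sum_e\int_0^{t_1}\phi_e^2\lambda_e\,dt\le v\Big)\le\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).
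\tag{7}
$$

We also use its matrix form (Tropp, 2011; Bacry et al., 2018). For $b=1$, the following two events occur together with probability at most $1/n$:

- all row and column sums of the $n\times n$ matrix $(\int_0^{t_1}\phi_e^2\lambda_e\,dt)$ are at most $v$;
- the matrix $(\int_0^{t_1}\phi_e\,dM_e)$ has spectral norm above $C(\sqrt{v\log n}+\log n)$.

Since $\int_0^tX_f=N_f(t)-X_f(t)$, we have $\Lambda_e(t)=\mu_et+\sum_f\Gamma_{ef}(N_f(t)-X_f(t))$. Therefore

$$
\widetilde N_{ij}(t)=\mu\delta t\,z_iz_j+M_{ij}(t).
\tag{8}
$$

**Lemma 11.** *With probability tending to one, for all $e,f$ and $t\le2T$,*

$$
X_e(t),\ \lambda_e(t)\le R,\qquad |M_e(t)|\le R\sqrt T,\qquad \Big|\int_0^tX_f(u-)\,dM_e(u)\Big|\le R^2\sqrt T,\qquad |\Lambda_e(t)-\bar\lambda t|\le CR\sqrt T .
$$

*Proof.* Fix $\sigma<\sigma'<\sigma''<1$, and let $\tau$ be the first time that some $X_e$ exceeds $R$. On $[0,\tau]$ we have $\lambda_e\le2\mu+\sigma R\le\sigma'R$. By thinning, $N_e$ is contained on this interval in a Poisson process of rate $\sigma'R$.

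Let $\bar X_e$ be defined from that Poisson process as $X_e$ is from $N_e$. Then $\log\mathbb Ee^{\theta\bar X_e(t)}\le\sigma'R(e^\theta-1)$ for $\theta>0$, so $\mathbb P(\bar X_e(t)>\sigma''R)\le e^{-cR}$. If $\bar X_e$ exceeds $R$ at some time, it exceeds $\sigma''R$ at the next multiple of $\log(1/\sigma'')$. A union bound shows that $\tau>2T$ with probability tending to one.

Apply (7) to the integrands $\pm1\{u\le\tau\}$ and $\pm1\{u\le\tau\}X_f(u-)/R$, with $v=2RT$ and $x=R\sqrt T$. Each failure probability is at most $e^{-R/5}$. This gives the two martingale bounds. Finally,

$$
(I-\Gamma)\big(\Lambda(t)-\bar\lambda t\mathbf 1\big)=\big((\mu_e-\mu)t\big)_e+\Gamma\big(M(t)-X(t)\big).
$$

The last bound follows because $\|(I-\Gamma)^{-1}\|_\infty=1/(1-\sigma)$ and $\mu\delta T\le C\sqrt{\mu T}$. ∎

### B.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Work on the event of Lemma 11 and fix $e$. Let $(\nu,g)$ minimize (2). Set $u=g-\Gamma_{e\cdot}$ and $\psi(t)=\nu-\mu_e+u^\top X(t)$. Then

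$$
\|u\|_1\le2,\qquad |\psi|\le3R,\qquad \Big|\int_0^T\psi(t-)\,dM_f\Big|\le4R^2\sqrt T\quad\text{for every }f .
$$

Comparing the minimizer with the true parameter gives

$$
\int_0^T\psi^2\,dt\le2\int_0^T\psi(t-)\,dM_e\le8R^2\sqrt T .
$$

Pathwise, $d\psi=u^\top(\lambda-X)\,dt+u^\top dM$. The change of variables formula therefore gives

$$
\sum_fu_f^2N_f(T)=\psi(T)^2-\psi(0)^2-2\int_0^T\psi\,u^\top(\lambda-X)\,dt-2\sum_fu_f\int_0^T\psi(t-)\,dM_f .
$$

We have $|u^\top(\lambda-X)|\le2R$, so by Cauchy–Schwarz the right side is at most $CR^2T^{3/4}$. Also $N_f(T)\ge\mu T/2$ for every $f$. Hence

$$
\|u\|_2^2\le C\mu T^{-1/4}\log^4n=o(L^{-2})
$$

by (1), and the rounding is exact. ∎

*Proof of Proposition 3.* Let $t_0=\eta T$, and define stopping times by $\Lambda_e(\tau_e)=\bar\lambda t_0$. By Meyer's time change theorem (see Brown and Nair, 1988), the processes $N_e\circ\Lambda_e^{-1}$ are independent Poisson processes of unit rate. The variables $M_e(\tau_e)$ are therefore independent centered Poisson variables with variance $\bar\lambda t_0$.

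On the event of Lemma 11, $|\tau_e-t_0|\le w:=CR\sqrt T/\bar\lambda$. On that event, $M_e(t_0)-M_e(\tau_e)=\int_0^{2T}\phi_e\,dM_e$ for the predictable integrand

$$
\phi_e(t)=\big(1\{t\le t_0\}-1\{t\le\tau_e\}\big)\,1\{|t-t_0|\le w\}.
$$

Apply the matrix Freedman inequality with $v=2nwR$. Since $wR\log n=O(\mu\sqrt T\log^5n)=o(\mu T)$, the matrix of these differences has norm $o_P(\sqrt{n\mu T})$.

The variables $M_e(\tau_e)/\sqrt{\bar\lambda t_0}$ converge to a standard normal in law and in fourth moment. They can thus be coupled, independently over $e$, to standard normals with errors whose fourth moment $\varepsilon_n$ tends to zero. An $n\times n$ matrix with independent centered entries of fourth moment $\varepsilon_n$ has expected norm at most $C\sqrt n\,\varepsilon_n^{1/4}$ (Latała, 2005). Substitute into (8) and symmetrize. The coefficient of $zz^\top/n$ is $2\mu\delta t_0n/\sqrt{2n\bar\lambda t_0}=\sqrt{\eta s}$. ∎

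### B.4 Information Bounds

Consider two Hawkes laws $P,P'$ with the same excitation matrix and with baselines $\mu_e,\mu_e'$. On any given history, their intensities differ by $\mu_e-\mu_e'$. The point process likelihood formula, with the inequality $a\log(a/b)-a+b\le(a-b)^2/(2\min\{a,b\})$, gives

$$
\mathrm{KL}(P\|P')\le\sum_e(\mu_e-\mu_e')^2\;\mathbb E_P\int_0^T\frac{dt}{2\min\{\lambda_e(t),\lambda_e'(t)\}} .
\tag{9}
$$

Write $J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)$.

**Lemma 12.** *Let $Q_\pm$ be the laws of one SR dyad with baseline $\mu(1\pm\delta)$. If $\mu\to\infty$, then $J(Q_+,Q_-)\le(4s+o(1))/n$. For any $\mu\ge1$, the same bound holds with $s/(1-\sigma)$ in place of $s$.*

*Proof.* On the dyad,

$$
X(t)=\int_0^te^{-(I-\Gamma^0)(t-u)}\big(\mu_e\mathbf 1\,du+dM(u)\big).
$$

Hence $\mathbb E\lambda_e(t)=\mu_e(1-\sigma e^{-(1-\sigma)t})/(1-\sigma)$ and $\operatorname{Var}\lambda_e(t)=O(\mu)$. Both intensities in (9) are at least $\mu(1-\delta)$, and $\delta\to0$.

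When $\mu\to\infty$, Chebyshev's inequality and bounded convergence show that the expected integral in (9) is $(1+o(1))T/(2\bar\lambda)$. Each of the two divergences is then at most $(4+o(1))\mu^2\delta^2T/\bar\lambda=(2s+o(1))/n$. For general $\mu$, use only the lower bound $\mu(1-\delta)$ on the intensities. ∎

**Lemma 13.** *Let $x$ be uniform on $\{\pm1\}^p$. Given $x$, let $\mathcal Y_{kl}$, for $k<l$, be independent with laws $P_{x_kx_l}$. Suppose that $J:=J(P_+,P_-)\le(4\theta+o(1))/p$.*

*(a) If $\theta<1$ and $\zeta>0$, there is $c=c(\theta,\zeta)>0$ such that, for large $p$, every possibly randomized estimator $w(\mathcal Y)\in[-1,1]^p$ satisfies $\mathbb P(|\langle w,x\rangle|\ge\zeta p)\le2^{-cp}$.*

*(b) $\operatorname{Ent}(x\mid\mathcal Y)\ge p\,\big(e^{-\theta/2-\sqrt\theta}-o(1)\big)$.*

*Proof.* The logarithmic mean of $a,b>0$ lies between $\sqrt{ab}$ and $(\sqrt a+\sqrt b)^2/4$. Therefore

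$$
(a-b)\log\frac ab\ \ge\ \max\Big\{\frac{2(a-b)^2}{a+b},\ \ 4(\sqrt a-\sqrt b)^2,\ \ \sqrt{ab}\,\log^2\frac ab\Big\}.
\tag{10}
$$

(a) It suffices to treat deterministic $w$. Let $Q$ be the product of copies of $(P_++P_-)/2$, and let $\mathcal L_x$ be the density of $\mathcal Y$ given $x$ with respect to $Q$. By (10),

$$
\chi:=\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\frac J4 .
$$

Writing $\rho=\langle x,x'\rangle/p$, we have

$$
\mathbb E_Q\mathcal L_x\mathcal L_{x'}=\prod_{k<l}(1+\chi x_kx_k'x_lx_l')\le e^{(\theta+o(1))p\rho^2/2}.
$$

For fixed $\mathcal Y$, define weights $\nu(x)=2^{-p}\mathcal L_x1\{|\langle w,x\rangle|\ge\zeta p\}$, with total mass $V$. The probability to be bounded is $\mathbb E_QV$. Testing the matrix $\sum_x\nu(x)xx^\top$ against $w/\|w\|$ gives

$$
\sum_{x,x'}\nu(x)\nu(x')\rho^2=p^{-2}\Big\|\sum_x\nu(x)xx^\top\Big\|_F^2\ge\zeta^4V^2 .
$$

Terms with $\rho^2<\zeta^4/2$ contribute at most $\zeta^4V^2/2$. Hence

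$$
V^2\le2\zeta^{-4}\,4^{-p}\sum_{x,x':\ \rho^2\ge\zeta^4/2}\mathcal L_x\mathcal L_{x'} .
$$

For independent uniform $x$ and $x'$, each of the $p+1$ values of $\rho$ has probability at most $e^{-p\rho^2/2}$. So

$$
(\mathbb E_QV)^2\le\mathbb E_QV^2\le2\zeta^{-4}(p+1)\,e^{-(1-\theta-o(1))\zeta^4p/4}.
$$

(b) The chain rule gives $\operatorname{Ent}(x\mid\mathcal Y)\ge p\operatorname{Ent}(x_1\mid\mathcal Y,x_2,\dots,x_p)$. Given $x_2,\dots,x_p$, the two values of $x_1$ correspond to $P=\bigotimes_{l>1}P_{x_l}$ and $P'=\bigotimes_{l>1}P_{-x_l}$. Since $h(t)\ge2\min\{t,1-t\}$, the conditional entropy is at least $\mathbb E\int\min\{dP,dP'\}$, where the expectation is over $x_2,\dots,x_p$.

Let $\alpha=\int\sqrt{dP_+dP_-}$. By (10), $\alpha\ge1-J/8$. Let $\xi_2,\dots,\xi_p$ be independent copies of $\log(dP_+/dP_-)$ under the law $\sqrt{dP_+dP_-}/\alpha$. Again by (10), $\mathbb E\xi_l^2\le J/\alpha$. The signs $x_l$ are independent and uniform, so Jensen's inequality gives

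$$
\mathbb E\int\min\{dP,dP'\}=\alpha^{p-1}\,\mathbb E\exp\Big(-\frac12\Big|\sum_{l>1}x_l\xi_l\Big|\Big)\ge\alpha^{p-1}e^{-\frac12\sqrt{pJ/\alpha}}\ge e^{-\theta/2-\sqrt\theta}-o(1).\qquad∎
$$

## References

- N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European J. Combin.*, 1993.
- J. Alwen, S. Krenn, K. Pietrzak and D. Wichs. Learning with rounding, revisited. *CRYPTO*, 2013.
- M. Arastuie, S. Paul and K. S. Xu. CHIP: a Hawkes process model for continuous-time networks with scalable and consistent estimation. *NeurIPS*, 2020.
- E. Bacry, S. Gaïffas and J.-F. Muzy. Concentration inequalities for matrix martingales in continuous time. *Probab. Theory Related Fields*, 2018.
- J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.
- F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
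- G. Blanc, C. Koch, C. Strassle and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
- T. C. Brown and M. G. Nair. A simple proof of the multivariate random time change theorem for point processes. *J. Appl. Probab.*, 1988.
- C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of unique k-SAT: an isolation lemma for k-CNFs. *J. Comput. System Sci.*, 2008.
- P. L. Clark, A. Forrow and J. R. Schmitt. Warning's second theorem with restricted variables. *Combinatorica*, 2017.
- S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 2000.
- Y. Deshpande, E. Abbe and A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.
- C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *JMLR*, 2017.
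- S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan. Robustness of the learning with errors assumption. *ICS*, 2010.
- S. Gupta and A. Dukkipati. On consistency of constrained spectral clustering under representation-aware stochastic block model. arXiv:2203.02005, 2022.
- B. Hajek, Y. Wu and J. Xu. Computational lower bounds for community detection on random graphs. *COLT*, 2015.
- N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 2015.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
- R. Junuthula, M. Haghdan, K. S. Xu and V. Devabhaktuni. The block point process model for continuous-time event-based dynamic networks. *WWW*, 2019.
- R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.
- J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmanić. On minimal observation time for recovering latent Hawkes networks. arXiv:2605.08400, 2026.
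- L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
- E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.
- J. E. Olson. A combinatorial problem on finite Abelian groups, I. *J. Number Theory*, 1969.
- C. Peikert and B. Waters. Lossy trapdoor functions and their applications. *STOC*, 2008.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.
- H. Soliman, L. Zhao, Z. Huang, S. Paul and K. S. Xu. The multivariate community Hawkes model for dependent relational events in continuous-time networks. *ICML*, 2022.
- J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
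- S. X. Yu and J. Shi. Segmentation given partial grouping constraints. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2004.
- A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.
- L. Zhao, H. Soliman, K. S. Xu and S. Paul. Spectral clustering for dependent community Hawkes process models of temporal networks. arXiv:2505.21845, 2025.
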